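# Reward-Agnostic Global Convergence of Policy Gradients with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Policy gradient* (PG) methods are often run on a *log-linear* policy whose features are fixed before the reward is known. With tabular features, exact PG reaches an optimal policy whatever the reward. With other features it can fail, even when the class contains every policy of full support. In this paper, we determine exactly which features make PG converge to an optimal policy from every initialization and for every reward without ties. The condition is a finite sign test on an inverse Gram matrix, and it is the same for every finite discounted Markov decision process whose initial distribution has full support. For bandits, it says that the features are the vertices of a *simplex with no obtuse dihedral angle*. We then separate convergence from two related properties. Four features per state suffice to remove all spurious local maxima, whereas convergence with $N$ actions needs $N-1$. Moreover, convergence can be extremely slow: on a bandit with binary features that pass the test, PG started from the uniform policy needs a number of iterations that is a *tower of exponentials* of height $\Omega(N)$.

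## 1 Introduction

In many applications of Reinforcement Learning (RL), a single representation has to serve many objectives. A pretrained model is fine-tuned on rewards that were unavailable when its features were learned. In constrained RL and imitation learning, an outer loop keeps changing the reward. A useful guarantee for these settings is *reward-agnostic*: it is certified from the features and holds for whichever reward comes next.

Policy Gradients (PGs, Sutton et al., 1999) have such a guarantee under the *tabular softmax* parameterization. Exact gradient ascent converges to an optimal policy (Agarwal et al., 2021) at rate $\mathcal O(1/k)$ (Mei et al., 2020). The simplest model with shared parameters is the *log-linear* policy, whose logits are linear in given features. For this model, Mei et al. (2023) showed that the approximation error does not determine whether PG converges. This raises the question of which property of the features does.

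The closest answer we know is that of Lin et al. (2025). They prove convergence when the features preserve the order of the rewards and satisfy certain sign conditions. For three actions, they also show that an angle condition cannot be dropped. Three gaps remain: $(i)$ beyond three actions, the conditions are only known to be sufficient; $(ii)$ they refer to the ordering of the unknown rewards; $(iii)$ they concern bandits, so they do not address interference between states.

**Original Contribution.** We settle the reward-agnostic form of this question for exact gradients.

- In Section 3, we give a *necessary and sufficient* condition on the features for global convergence in finite Markov decision processes. When it is violated, PG fails on an open set of rewards and initializations.
- In Section 4, we make the condition explicit for bandits, for two-action problems, and for general features outside a boundary case. We also show that Gaussian features for $N$ arms need dimension $\widetilde\Theta(N^2)$.
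- In Section 5, we show that absence of spurious local maxima does not imply convergence, and that convergence does not imply any elementary bound on the running time.

Appendix A compares these results with earlier work. Appendices B and C contain all the proofs.

## 2 Preliminaries

**Notation.** Exponentials and inequalities of vectors are entrywise, $\odot$ is the entrywise product, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean and spectral norms and $M^+$ for the pseudoinverse. The relation $f\asymp g$ means that $f/g$ lies between two positive constants.

**Markov Decision Processes.** A Markov Decision Process (MDP) has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $N\ge2$ actions, a transition kernel, an initial distribution $\mu$, a discount $\gamma\in[0,1)$, and a reward $r\in[0,1]^{\mathcal S\times\mathcal A}$. A *bandit* has $S=1$ and $\gamma=0$.

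For a policy $\pi$, let $J(\pi)$ be the expected discounted return and $A^\pi$ the advantage function. Let $d^\pi(s):=\sum_t\gamma^t\,\mathbb P(s_t=s)\ge\mu(s)$ and $J^*:=\max_\pi J(\pi)$. The performance difference identity (Kakade and Langford, 2002) reads

$$J(\pi')-J(\pi)=\sum_{s,a}d^{\pi'}(s)\,\pi'(a|s)\,A^\pi(s,a).\tag{1}$$

**Log-linear Policy Gradients.** The features $x(s,a)\in\mathbb R^d$ are the rows of a matrix $X\neq0$. The policy is $\pi_\theta(a|s)\propto\exp\langle\theta,x(s,a)\rangle$. Writing $\pi_k:=\pi_{\theta_k}$, PG performs the update

$$\theta_{k+1}=\theta_k+\eta\,\nabla_\theta J(\pi_k),\qquad \nabla_\theta J(\pi_\theta)=\sum_{s,a}d^{\pi_\theta}(s)\,\pi_\theta(a|s)\,A^{\pi_\theta}(s,a)\,x(s,a).\tag{2}$$

## 3 Reward-Agnostic Global Convergence of PG

We first rewrite PG in coordinates attached to a deterministic policy (Section 3.1). We then state the assumptions and the test (Section 3.2), followed by the characterization (Section 3.3).

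### 3.1 Log-Odds Approach

For a deterministic policy $\sigma$, let $\Omega_\sigma:=\{(s,a):a\ne\sigma(s)\}$. For $i=(s,a)\in\Omega_\sigma$, define

$$y_i:=x(s,a)-x(s,\sigma(s)),\qquad u_i:=\langle\theta,y_i\rangle=\log\frac{\pi_\theta(a|s)}{\pi_\theta(\sigma(s)|s)},$$

and $h_i(\pi):=d^\pi(s)\,\pi(\sigma(s)|s)\,A^\pi(s,a)$. Let $G_\sigma$ be the Gram matrix of the vectors $y_i$. Advantages have mean zero in each state, so

$$\nabla_\theta J(\pi_\theta)=\sum_{i\in\Omega_\sigma}h_i(\pi_\theta)e^{u_i}y_i,\qquad u(k+1)=u(k)+\eta\,G_\sigma\big(h(\pi_k)\odot e^{u(k)}\big).\tag{3}$$

The policy approaches $\sigma$ exactly when all the log-odds $u_i$ tend to $-\infty$. The question is whether this can happen while some action has a positive advantage. The off-diagonal entries of $G_\sigma$ can allow it, because suppressing bad actions may suppress a good one even faster.

### 3.2 Assumptions

**Assumption 3.1** (Coverage and Step Size). *We have $\mu_{\min}:=\min_s\mu(s)>0$ and $0<\eta\le(1-\gamma)^3/(8\|X\|^2)$.*

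The return is $8/(1-\gamma)^3$-smooth in the logits (Mei et al., 2020, Lemma 7). Hence Assumption 3.1 gives

$$J(\pi_{k+1})\ge J(\pi_k)+\tfrac\eta2\|\nabla_\theta J(\pi_k)\|^2.\tag{4}$$

**Assumption 3.2** (No Ties). *For every deterministic $\sigma$ and every $(s,a)\in\Omega_\sigma$, we have $A^\sigma(s,a)\ne0$.*

We call such a reward *tie-free*. For a bandit, this means that the rewards are distinct. In general it excludes finitely many hyperplanes, since $A^\sigma(s,a)$ is linear in $r$ with coefficient one on $r(s,a)$.

**Definition 3.1** (Peelable Matrix). *A positive semidefinite matrix $G$ is* peelable *if it is nonsingular and the following procedure, started from $G^{-1}$, deletes every index.*

1. *Compute the row sums of the current matrix. If one is negative, reject.*
2. *Delete the rows with positive sum and the corresponding columns. Repeat on the remaining submatrix.*

Every round that does not reject deletes an index, because the entries of a positive definite matrix have a positive sum.

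### 3.3 Convergence Analysis

**Theorem 3.1** (Characterization). *Fix the features, the transition kernel, $\mu$, $\gamma$ and $\eta$ under Assumption 3.1. The following are equivalent:*

- *(a) $J(\pi_k)\to J^*$ for every tie-free reward and every $\theta_0$;*
- *(b) $J(\pi_k)\to J^*$ for Lebesgue-almost every pair $(r,\theta_0)$;*
- *(c) $G_\sigma$ is peelable for every deterministic policy $\sigma$.*

*If they hold, then $J^*-J(\pi_k)=\Theta(1/k)$ for every tie-free reward and every $\theta_0$, with instance-dependent constants. Otherwise, $\sup_kJ(\pi_k)\le J^*-\mu_{\min}/16$ on a nonempty open set of pairs $(r,\theta_0)$.*

We call features that satisfy (c) *universal*. Three consequences follow. First, (c) does not involve the dynamics, so features that work in one environment work in all of them. Second, random initialization with a positive density does not enlarge the set of features that work almost surely. Third, (c) forces $d\ge S(N-1)$, but full rank is not enough. With full rank the class contains every policy of full support, so the remaining failures are due to optimization alone.

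**Remark 3.1** (What does the test mean?). *Consider the maximum-margin problem of separating $\sigma(s)$ from all other actions, in all states at once. The inequality $G_\sigma^{-1}\mathbf 1\ge0$ says that every constraint of this problem is active. If a constraint is slack, the probability of its action can decay so fast that its accumulated gradient is finite. PG may then never discover that the action is good. Active constraints with a zero multiplier are decided on the slower clock $\log k$, then $\log\log k$, and so on. Each round of the test corresponds to one clock.*

## 4 Explicit Conditions on the Features

### 4.1 Deterministic Features

Let $\bar X$ be obtained from $X$ by subtracting, in each state, the average feature over the actions. We say that the features have *full rank* if $\operatorname{rank}\bar X=S(N-1)$. This is equivalent to the nonsingularity of $G_\sigma$, for any $\sigma$. Define $\Lambda:=(\bar X\bar X^\top)^+$ and

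$$\omega:=\min_{s,\;a\ne b}\Big\{-\Lambda_{(s,a),(s,b)}-\sum_{s'\ne s}\max_{c}\Lambda_{(s,a),(s',c)}\Big\}.$$

Although (c) ranges over $N^S$ policies, $\omega$ is computable in polynomial time.

**Corollary 4.1** (Explicit Forms). *Universal features have full rank. For features of full rank:*

- *(i) they are universal if $\omega>0$, and they are not if $\omega<0$;*
- *(ii) if $S=1$, they are universal if and only if the simplex with vertices $x(a)$ has no obtuse dihedral angle, or equivalently $\Lambda$ is the Laplacian of a connected weighted graph;*
- *(iii) if $N=2$, they are universal if and only if the inverse Gram matrix of the vectors $x(s,1)-x(s,2)$ is weakly diagonally dominant.*

Tabular features have $\omega=1/N$. Thus every sufficiently small perturbation of them is universal, including perturbations that couple the states.

**Remark 4.1** (Are the later rounds of the test needed?). *They are. Take $S=2$, $N=3$, $L=3I-\mathbf 1\mathbf 1^\top$ and $E_{ab}=(e_a-e_b)(e_a-e_b)^\top$. Let*

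$$\Lambda=\begin{pmatrix}L+E_{23}&-L\\-L&L+E_{12}\end{pmatrix},\qquad X=(\Lambda^+)^{1/2}.$$

*These features have full rank and $\omega=0$, so every policy passes the first round. For $\sigma\equiv1$, that round deletes only $(2,2)$. Row $(1,3)$ then has sum $-1$.*

### 4.2 Random Features

**Corollary 4.2** (Quadratic Overparameterization). *Let $S=1$ and $N\ge3$, and let the $x(a)$ be independent standard Gaussian vectors in $\mathbb R^d$. For $\beta\in(0,1)$, they are universal with probability at least $1-\beta$ if $d\ge N+2N^2\log(N^2/\beta)$. If $d\le N(N-2)$, they fail to be universal with probability at least $0.15$.*

Dimension $N-1$ already represents every policy of full support, so reliable convergence costs an additional factor of about $N$.

## 5 Landscape and Running Time

One might expect convergence to be governed by the presence of spurious local maxima. The next result shows otherwise, even when limits of policies are counted as candidate maxima.

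**Theorem 5.1** (Four Features per State Give a Benign Landscape). *Let $x(s,a)=e_s\otimes\varphi_a\in\mathbb R^{4S}$, where $\varphi_a=(\cos t_a,\sin t_a,\cos2t_a,\sin2t_a)$ and $t_a=2\pi a/N$. In every MDP with $\mu_{\min}>0$ and a tie-free reward, every local maximum of $J$ on the closure of $\{\pi_\theta\}$ has value $J^*$.*

For $N\ge6$ these features do not have full rank. By Theorem 3.1, PG then fails on an open set.

Next we consider the speed of convergence for universal features. Let $\operatorname{tow}(1)=2$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$.

**Theorem 5.2** (Tower Lower Bound). *For every $n\ge3$, there is a bandit with $N=10n$ actions and universal features in $\{0,1\}^{N-1}$ with the following property. Under Assumption 3.1, PG started from $\theta_0=0$ satisfies*

$$J^*-J(\pi_k)\ge\tfrac1{10}\qquad\text{for all }k\le\operatorname{tow}(n-2)/\eta.$$

*With $1/20$ in place of $1/10$, the same holds for a tie-free reward, for which PG does eventually converge.*

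The features are the cumulative, or thermometer, encoding of the actions. With $70$ actions, the bound already exceeds $2^{65536}$. Table 1 collects the results for bandits.

| Requirement, for every tie-free reward | What it takes |
|---|---|
| No spurious local maximum | $d=4$ suffices |
| PG converges from every start | Exactly the non-obtuse simplices, so $d\ge N-1$ |
| The same, with high probability over Gaussian features | $d=\widetilde\Theta(N^2)$ |

Table 1: Requirements on the features of a bandit with $N$ actions.

## 6 Conclusions

We characterized the features for which exact log-linear PG converges to an optimal policy regardless of the reward. The answer depends on the angles between features, and neither expressiveness nor a benign landscape implies it. Our positive result excludes a null set of rewards with ties, and we do not treat sampled gradients. A characterization for one prescribed reward, where far fewer features can suffice, is not addressed. It would also be useful to bound the running time in terms of $\omega$ when $\omega>0$.

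## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.

M. Fiedler. *Matrices and Graphs in Geometry*. Cambridge University Press, 2011.

D. Gale. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics*, 7, 1963.

J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

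M. Q. Lin, J. Mei, M. Aghaei, M. Lu, B. Dai, A. Agarwal, D. Schuurmans, C. Szepesvári, and S. Vaswani. Rethinking the global convergence of softmax policy gradient with linear function approximation. arXiv preprint, 2025.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, and D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

K. Wang, V. Muthukumar, and C. Thrampoulidis. Benign overfitting in multiclass classification: All roads lead to interpolation. *NeurIPS*, 2021.

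R. Yuan, R. M. Gower, and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

# Appendix

## A Related Works

**Global Convergence of Policy Gradients.** Bhandari and Russo (2024) rule out suboptimal stationary points for classes that are closed under policy improvement and have a benign one-step objective. For softmax policies the difficulty lies at infinity, where stationarity gives little information. Analyses of general parameterizations (e.g., Yuan et al., 2022) often assume a uniformly nondegenerate Fisher matrix. This fails for log-linear policies that approach a deterministic policy.

For tie-free rewards, Theorem 3.1 extends the tabular convergence results of Agarwal et al. (2021) and Mei et al. (2020) to the largest possible set of features. Mei et al. (2023) and Lin et al. (2025) fix the reward of a bandit, which lets them cover low-dimensional features. The latter also treat sampled gradients. For three actions, the angle in Corollary 4.1(ii) is the one that Lin et al. identify.

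**Lower Bounds.** Li et al. (2023) show that tabular softmax PG can need $\eta^{-1}S^{2^{\Omega(1/(1-\gamma))}}$ iterations. Their construction exploits a long horizon. Theorem 5.2 has one state, and the slowdown comes from parameter sharing.

**Tools from Other Areas.** When all advantages off $\sigma$ are negative, (3) resembles gradient descent on an exponential loss. For that problem, Soudry et al. (2018) prove convergence to the maximum-margin direction. They also find a recursion with iterated logarithms when some multipliers vanish. Lemma C.3 adapts their residual estimate, and the rounds of our test parallel their recursion. What we add is the treatment of coefficients of both signs, for which the objective is not convex.

Conditions under which every example is a support vector are studied by Hsu et al. (2021) and Wang et al. (2021). The potential in Lemma C.2 is of the kind used for replicator equations (Hofbauer and Sigmund, 1998). The correspondence between non-obtuse simplices and Laplacians is due to Fiedler (2011). The neighborliness of the curve in Theorem 5.1 is classical (Gale, 1963).

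## B Proofs

### B.1 Proof of Theorem 3.1

Tie-free rewards have full measure, so (a) implies (b). We prove that (c) implies (a) with the stated rate, and that the failure of (c) produces the stated open set.

**Part I: continuous-time form.** Fix $\sigma$ and interpolate $u(k)$ linearly. By (3), for almost every $t$,

$$\dot u=G_\sigma\big(\delta(t)\odot e^{u}\big),\qquad \delta(t):=\eta\,h(\pi_k)\odot e^{u(k)-u(t)},\quad k=\lfloor t\rfloor.$$

Let $\delta^*:=\eta h(\sigma)$, so that $\delta^*_{(s,a)}=\eta\,d^\sigma(s)A^\sigma(s,a)$. The map $h$ is bounded and Lipschitz on the set of policies, uniformly in $r$. Both $\|\pi_k-\sigma\|$ and $\|u(t)-u(k)\|$ are at most a constant times $\|e^{u(k)}\|_\infty$. Thus there is a constant $C$, independent of $r$ and $\theta_0$, such that

$$\|\delta(t)-\delta^*\|\le C\|e^{u(k)}\|_\infty\qquad\text{whenever }\|e^{u(k)}\|_\infty\le1.\tag{5}$$

**Part II: sufficiency.** Assume (c), and let $r$ be tie-free. By (4), $\sum_k\|\nabla_\theta J(\pi_k)\|^2<\infty$. The vectors $y_i$ are linearly independent, so the coefficients of the gradient in (3) are square-summable. Since $d^\pi\ge\mu_{\min}$ and advantages have mean zero,

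$$\sum_k\big(\pi_k(a|s)A^{\pi_k}(s,a)\big)^2<\infty\qquad\text{for all }(s,a).\tag{6}$$

Every limit point $\pi$ of $(\pi_k)$ therefore satisfies

$$\pi(a|s)A^\pi(s,a)=0\qquad\text{for all }(s,a).\tag{7}$$

Such a policy is deterministic. To see this, take a deterministic $\sigma$ supported by $\pi$. The value function of $\pi$ solves the Bellman equation of $\sigma$, so $A^\sigma=A^\pi$. Assumption 3.2 and (7) then give $\pi=\sigma$.

There are finitely many possible limit points, and $\pi_{k+1}-\pi_k\to0$. Hence $\pi_k$ converges to a single deterministic $\sigma$, whose coordinates we now use.

All entries of $\delta^*$ are nonzero, and (6) gives $\sum_k\|e^{u(k)}\|^2<\infty$. By (5), $\delta(t)\to\delta^*$ and $\delta-\delta^*\in L^2$. Lemma C.2 yields $\delta^*<0$ and $\|e^{u(k)}\|_\infty\asymp1/k$. Thus $\sigma$ has no improving action and is optimal. By (1), $J^*-J(\pi_k)\asymp1/k$.

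**Part III: finding an obstruction.** Assume that (c) fails. We claim that some $\sigma$ satisfies one of the following:

- (A) $G_\sigma\lambda=0$ for a nonzero $\lambda\ge0$;
- (B) $G_\sigma$ is trapping at some index $j$, in the sense of Definition C.1.

If the features have full rank, Lemma C.4 gives (B).

Suppose instead that they do not, and that (A) fails for every $\sigma$. Then $\frac12\alpha^\top G_\sigma\alpha-\mathbf 1^\top\alpha$ is coercive on $\{\alpha\ge0\}$. A minimizer satisfies $g:=G_\sigma\alpha\ge\mathbf 1$ and $\alpha_i(g_i-1)=0$. If $g_j>1$ for some $\sigma$ and $j$, Lemma C.3 gives (B).

In the remaining case, for every $\sigma$, the parameter $-\sum_i\alpha_iy_i$ has $u=-\mathbf 1$. Its logits equal the indicator of $\sigma$, up to a constant in each state. These indicators and the state-wise constants span $\mathbb R^{\mathcal S\times\mathcal A}$. So the features have full rank, which is a contradiction.

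**Part IV: constructing the rewards.** In case (A), $\sum_i\lambda_iu_i=0$ for every $\theta$. Some $u_i$ is then nonnegative, so $\pi_\theta(\sigma(s)|s)\le1/2$ in some state. Take the reward equal to $3/4$ on $\sigma$ and $1/4$ elsewhere. On a neighborhood of it, $A^\sigma\le-1/8$ on $\Omega_\sigma$. By (1), $J^*-J(\pi_\theta)\ge\mu_{\min}/16$ for every $\theta$.

In case (B), take the reward equal to $1/2$ on $\sigma$, $3/4$ at $j$, and $1/4$ elsewhere. On a neighborhood of it, $A^\sigma\ge1/8$ at $j$ and $A^\sigma\le-1/8$ on the rest of $\Omega_\sigma$. Switching $\sigma$ to the action of $j$ and applying (1) gives $J^*-J(\sigma)\ge\mu_{\min}/8$.

By (5), there are $K\geq 1$ and $\zeta>0$, uniform on this neighborhood, such that $\|e^{u(k)}\|_\infty\le3\zeta$ implies both of the following:

- $\delta$ is $(K,j)$-admissible on $[k,k+1)$;
- $J(\pi_k)\le J(\sigma)+\mu_{\min}/16$.

Let $\bar u$ be the point that Definition C.1 provides for $(3K,\zeta)$. It lies in the range of $G_\sigma$, which is the range of $\theta\mapsto u$. Hence the set of $\theta_0$ with $u(0)=\bar u+b$ and $\|b\|_\infty<1$ is open and nonempty.

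For such a $\theta_0$, the function $u-b$ starts at $\bar u$ and solves the same system with coefficients $\delta\odot e^b$. We have $\|e^{u(0)}\|_\infty\le3\zeta$. If this bound holds on $[0,k]$, then $\delta\odot e^b$ is $(3K,j)$-admissible on $[0,k+1)$. The trapping property then extends the bound to $[0,k+1]$. By induction it holds for all times, so $J(\pi_k)\le J^*-\mu_{\min}/16$ for every $k$. ∎

### B.2 Proof of Corollary 4.1

Full rank is necessary by Definition 3.1, so assume it. Given logits $\ell$, the least squared norm of a parameter that produces $\ell$ up to state-wise constants is $\ell^\top\Lambda\ell$. If $\ell$ equals $u$ on $\Omega_\sigma$ and zero elsewhere, this minimum is also $u^\top G_\sigma^{-1}u$. Therefore $G_\sigma^{-1}$ is the principal submatrix of $\Lambda$ on $\Omega_\sigma$. Since $\Lambda$ annihilates state-wise constants,

$$(G_\sigma^{-1}\mathbf 1)_{(s,a)}=-\sum_{s'}\Lambda_{(s,a),(s',\sigma(s'))}.$$

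The minimum of this expression over $\sigma$ and $(s,a)\in\Omega_\sigma$ is $\omega$. This proves (i).

For $S=1$, the inequality $\omega\ge0$ says that the off-diagonal entries of $\Lambda$ are nonpositive. Since $\ker\Lambda=\operatorname{span}\mathbf 1$, this says that $\Lambda$ is the Laplacian of a connected graph. Every principal submatrix of a Laplacian has nonnegative row sums, so the test never rejects.

For the geometric form, the columns $n_a$ of $\bar X^+$ satisfy $\langle \bar x(b),n_a\rangle=\mathbb 1\{a=b\}-1/N$. Thus $n_a$ is an inward normal of the facet opposite $x(a)$, and $\Lambda_{ab}=\langle n_a,n_b\rangle$. The dihedral angle between two facets has cosine $-\Lambda_{ab}/\sqrt{\Lambda_{aa}\Lambda_{bb}}$. This proves (ii).

For $N=2$, let $G$ be the Gram matrix in (iii). The matrices $G_\sigma$ are the matrices $DGD$ with $D$ a diagonal sign matrix. We have $DG^{-1}D\mathbf 1\ge0$ for all such $D$ exactly when $G^{-1}$ is weakly diagonally dominant. This property passes to principal submatrices, which proves (iii). ∎

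### B.3 Proof of Corollary 4.2

For $d<N-1$ the rank condition fails, so let $d\ge N-1$. Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$. Then $\Lambda=UW^{-1}U^\top$, where $W$ is a standard Wishart matrix of size $N-1$ with $d$ degrees of freedom.

Let $E$ consist of rows $a$ and $b$ of $U$. By Muirhead (1982, Theorem 3.2.11), $(EW^{-1}E^\top)^{-1}$ is Wishart with $\nu=d-N+3$ degrees of freedom and scale $(EE^\top)^{-1}$. This scale matrix has correlation $\varrho=1/(N-1)$.

We have $\Lambda_{ab}>0$ exactly when the off-diagonal entry of this $2\times2$ Wishart matrix is negative. Up to a positive factor, that entry is distributed as $\varrho\|g\|^2+\sqrt{1-\varrho^2}\,\|g\|\,g'$, where $g\in\mathbb R^\nu$ and $g'\in\mathbb R$ are independent standard Gaussians. With $\Phi$ the normal distribution function,

$$\mathbb P(\Lambda_{ab}>0)=\mathbb E\,\Phi\big(-\|g\|/\sqrt{N(N-2)}\big).$$

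The bound $\Phi(-z)\le e^{-z^2/2}$ shows that this is at most $(1-\varrho^2)^{\nu/2}\le e^{-\nu/(2N^2)}$. A union bound over the pairs gives the first claim.

If $d\le N(N-2)$, then $\mathbb E\|g\|\le\sqrt\nu\le\sqrt{N(N-2)}$. The function $z\mapsto\Phi(-z)$ is convex and decreasing for $z\ge0$. By Jensen's inequality, the probability is at least $\Phi(-1)>0.15$. ∎

### B.4 Proof of Theorem 5.1

The closure of the class is a product, over the states, of one set $\mathcal E$ of distributions on $\mathcal A$. This set has two properties.

- By continuity, it is closed under the tilts $p\mapsto p_\xi$, where $p_\xi(a)\propto p(a)e^{\langle\xi,\varphi_a\rangle}$.
- It contains every distribution supported on two actions $a$ and $b$. Indeed, $(1-\cos(t-t_a))(1-\cos(t-t_b))$ is a nonnegative trigonometric polynomial of degree two that vanishes only at $t_a$ and $t_b$. Using large negative multiples of it as logits gives the uniform distribution on $\{a,b\}$ in the limit. Tilts give the other weights.

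Let $\pi$ be a local maximum and fix a state $s$. Applying (1) to a change in $s$ alone gives

$$\sum_ap(a)A^\pi(s,a)\le0\qquad\text{for all }p\in\mathcal E\text{ near }\pi(\cdot|s).\tag{8}$$

Hence $f(\xi):=\sum_a\pi(a|s)A^\pi(s,a)e^{\langle\xi,\varphi_a\rangle}$ is nonpositive near $0$, and $f(0)=0$.

All the $\varphi_a$ have the same norm. The average of $f$ over any sphere centered at $0$ is therefore a multiple of $f(0)$, hence zero. It follows that $f$ vanishes near $0$. Exponentials with distinct exponents are linearly independent, so (7) holds.

As shown after (7), $\pi$ is then deterministic. Applying (8) to two-point distributions gives $A^\pi(s,b)\le0$ for every $s$ and $b$. Thus $\pi$ is optimal. ∎

### B.5 Proof of Theorem 5.2

**Part I: the instance.** Label the actions $a=-9n+1,\dots,n$ and the coordinates $b=-9n+2,\dots,n$. Set $x_b(a)=\mathbb 1\{b\le a\}$. Then $\theta_b$ is the difference between the logits of $b$ and $b-1$. By the variational description in Section B.2, $\Lambda$ is the Laplacian of a path, so the features are universal.

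Let $r(a)=9/10$ for $a\le0$, let $r(a)=0$ for $1\le a<n$, and let $r(n)=1$. Write $J_k:=J(\pi_k)$. By (4), $J_k\ge J_0>4/5$, and so $1-J_k\le J_k/4$. Also $\eta\le1/8$. For $1\le a\le n$, the update is

$$\theta_a(k+1)-\theta_a(k)=\eta(1-J_k)\pi_k(n)-\eta J_k\sum_{b=a}^{n-1}\pi_k(b).\tag{9}$$

Define

$$w_a(k):=e^{-\theta_a(k)}=\frac{\pi_k(a-1)}{\pi_k(a)},\qquad m_a(k):=\frac\eta2\sum_{l<k}J_l\,\pi_l(a).$$

Write $\Delta m_a:=m_a(k+1)-m_a(k)$, so that $w_a(k)\,\Delta m_a=\Delta m_{a-1}$.

Let $k^*$ be the first $k$ with $w_n(k)<1/2$. For $k<k^*$ we have $\pi_k(n)\le2\pi_k(n-1)$. The mean reward on $\{n-1,n\}$ is then at most $2/3$, so $J_k\le9/10$. It remains to bound $k^*$ from below, and we may assume that it is finite.

**Part II: one logarithm per action.** For $k<k^*$ and $1\le a<n$, the right side of (9) is at most $-\Delta m_a$. Hence

$$w_a(k+1)\ge w_a(k)(1+\Delta m_a)=w_a(k)+\Delta m_{a-1},$$

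which gives $w_a(k)\ge1+m_{a-1}(k)$. Therefore

$$\Delta m_a\le z:=\frac{\Delta m_{a-1}}{1+m_{a-1}(k)}\le\frac1{16}.$$

We have $z\le(1+z)\log(1+z)\le\frac{17}{16}\log(1+z)$. Summing over $k<k^*$ yields

$$m_a(k^*)\le\tfrac{17}{16}\log\big(1+m_{a-1}(k^*)\big).\tag{10}$$

**Part III: conclusion.** For $a=n$, Equation (9) gives

$$w_n(k+1)\ge w_n(k)-\eta(1-J_k)\pi_k(n-1)\ge w_n(k)-\tfrac12\Delta m_{n-1}.$$

Since $w_n(0)=1$ and $w_n(k^*)<1/2$, we get $m_{n-1}(k^*)>1$.

Let $F(z):=e^{16z/17}-1$. Then $F(F(1))>2$, and $F(z)\ge2^z$ for $z\ge2$. By (10), $m_{a-1}(k^*)\ge F(m_a(k^*))$. Iterating from $a=n-1$ down to $a=1$ gives

$$\eta k^*/2\ge m_0(k^*)\ge\operatorname{tow}(n-2).$$

Finally, finitely many iterates depend continuously on $r$, and tie-free rewards are dense. This proves the last claim. ∎

## C Technical Lemmas

In this appendix, $G$ is a positive semidefinite matrix on a finite index set. We study locally Lipschitz solutions of

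$$\dot u=G\big(\delta(t)\odot e^u\big),\tag{11}$$

where $\delta$ is measurable and locally bounded. Differential relations hold almost everywhere.

When $G\succ0$ and $\alpha:=G^{-1}\mathbf 1\ge0$, we write

$$I:=\{i:\alpha_i>0\},\quad Z:=\{i:\alpha_i=0\},\quad \widetilde G:=\big((G^{-1})_{ZZ}\big)^{-1},\quad B:=\widetilde G\,(G^{-1})_{ZI}.$$

In this case, $G$ is peelable exactly when $Z$ is empty or $\widetilde G$ is peelable.

**Lemma C.1** (Change of Clock). *Let $G\succ0$, $\alpha\ge0$ and $Z\neq\emptyset$. Let $u$ solve (11), and let $\varepsilon(t)>0$ be locally Lipschitz. Put $d\tau=\varepsilon\,dt$ and $v=u-(\log\varepsilon)\mathbf 1$. Then $\tilde u:=v_Z+Bv_I$ satisfies*

$$\frac{d\tilde u}{d\tau}=\widetilde G\big(\tilde\delta\odot e^{\tilde u}\big),\qquad\tilde\delta:=\delta_Z\odot e^{-Bv_I}.$$

*Proof.* We have $\tilde u=\widetilde G(G^{-1}v)_Z$. Since $\alpha_Z=0$, this equals $\widetilde G(G^{-1}u)_Z$. By (11), its derivative in $\tau$ is $\widetilde G(\delta_Z\odot e^{v_Z})$. Substituting $v_Z=\tilde u-Bv_I$ gives the claim. ∎

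**Lemma C.2** (No Trap for Peelable Matrices). *Let $G$ be peelable, and let $u$ solve (11) on $[0,\infty)$. Suppose that $\delta(t)\to\delta^*$, that $\delta-\delta^*\in L^2$, and that no entry of $\delta^*$ is zero. Then $\delta^*<0$, and $\|e^{u(t)}\|_\infty\asymp1/t$ as $t\to\infty$.*

*Proof.* We use induction on the size of $G$.

**Part I: the rate.** Put $c:=\delta\odot e^u$, $\bar c:=\delta^*\odot e^u$, $M:=\|e^u\|_\infty$ and $\varepsilon:=-\mathbf 1^\top\bar c$. Then $\dot\varepsilon=-\bar c^\top Gc$, with $\|\bar c\|\asymp M$ and $c-\bar c=o(M)$. After discarding an initial interval, there are constants $\kappa,K>0$ such that

$$\kappa M^2\le-\dot\varepsilon\le KM^2,\qquad|\varepsilon|\le KM,\qquad|\dot M|\le KM^2.$$

If $\varepsilon$ were ever nonpositive, it would be negative from then on. The inequality $\dot\varepsilon\le-\kappa\varepsilon^2/K^2$ would then force a blow-up in finite time. Hence $\varepsilon>0$.

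The last of the three inequalities gives $M(t+s)\ge(1/M(t)+Ks)^{-1}$. Therefore

$$\varepsilon(t)\ge\kappa\int_t^\infty M^2\ge\frac\kappa KM(t).$$

So $\varepsilon\asymp M$ and $\frac d{dt}(1/\varepsilon)\asymp1$. This gives $M\asymp\varepsilon\asymp1/t$.

**Part II: the potential.** Put $d\tau=\varepsilon\,dt$, so that $\tau\to\infty$. Put $v:=u-(\log\varepsilon)\mathbf 1$, which is bounded above by Part I. Let $p:=\delta^*\odot e^v$ and $z:=(\delta-\delta^*)\odot e^v$. Then $\mathbf 1^\top p=-1$. Since $\varepsilon$ is bounded, both $\delta-\delta^*$ and $z$ belong to $L^2(d\tau)$. Moreover,

$$\frac{dv}{d\tau}=G(p+z)+\big(p^\top G(p+z)\big)\mathbf 1,$$

and this derivative is bounded.

Let $\beta:=\alpha/(\mathbf 1^\top\alpha)\ge0$ and $q:=p+\beta$. We have $\mathbf 1^\top q=0$, and $G\beta$ is a multiple of $\mathbf 1$. Hence $q^\top G\beta=0$, and

$$\frac d{d\tau}\,\beta^\top v=(\beta+p)^\top G(p+z)=q^\top Gq+q^\top Gz\ge\tfrac12q^\top Gq-\tfrac12z^\top Gz.$$

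Because $\beta\ge0$, the potential $\beta^\top v$ is bounded above. It follows that $q\in L^2(d\tau)$. Since $q$ is also Lipschitz in $\tau$, we get $q\to0$.

For $i\in I$, this says that $\delta_i^*e^{v_i}\to-\beta_i<0$. Thus $\delta_i^*<0$. Moreover, $v_i-\log(\beta_i/|\delta^*_i|)=\log(1-q_i/\beta_i)$ tends to zero and belongs to $L^2(d\tau)$.

**Part III: the remaining indices.** If $Z$ is empty, we are done. Otherwise, apply Lemma C.1. By Part II, $\tilde\delta$ converges, with an error in $L^2(d\tau)$, to a vector with the same signs as $\delta^*_Z$. The matrix $\widetilde G$ is peelable and smaller than $G$. The induction hypothesis gives $\delta^*_Z<0$. ∎

**Definition C.1** (Trapping Matrix). *The coefficients $\delta$ are $(K,j)$-admissible if $|\delta_j|\le K$ and $-K\le\delta_i\le-1/K$ for all $i\ne j$. The matrix $G$ is* trapping at $j$ *if, for all $K\ge1$ and $\zeta>0$, there is $\bar u\in\operatorname{range}G$ with the following property. Every solution of (11) on an interval $[0,T]$, with $u(0)=\bar u$ and $(K,j)$-admissible coefficients, satisfies $\|e^{u}\|_\infty\le\zeta$ on $[0,T]$.*

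**Lemma C.3** (A Slack Constraint Gives a Trap). *Suppose that some $\alpha\ge0$ satisfies $g:=G\alpha\ge\mathbf 1$, $\alpha_i(g_i-1)=0$ for all $i$, and $g_j>1$. Then $G$ is trapping at $j$.*

*Proof.* Shift time so that it starts at a large $t_0>1$, and take $\bar u=-g\log t_0$. Define $\xi$ by $\xi(t_0)=0$ and $\dot\xi=\delta\odot e^u+\alpha/t$. Then $v:=u+g\log t$ equals $G\xi$. The function $V:=\frac12\xi^\top G\xi$ satisfies $\|v\|^2\le2\|G\|V$ and

$$\dot V=\sum_iv_i\big(\alpha_it^{-1}+\delta_it^{-g_i}e^{v_i}\big).$$

Put $\kappa:=\frac12\min\{1,g_j-1\}$. As long as $\|v\|_\infty\le\kappa\log t$, each term is at most $C/t$, with $C$ independent of $t_0$:

- If $\alpha_i>0$, then $i\ne j$ and $g_i=1$. The quantity $v_i(\alpha_i-|\delta_i|e^{v_i})$ is bounded above, uniformly over $v_i\in\mathbb R$ and $|\delta_i|\in[1/K,K]$.
- If $\alpha_i=0$ and $i\ne j$, the term is at most $K/t$, because $-v_ie^{v_i}\le1$.
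- The term of index $j$ is at most $Kt^{-g_j}e^{2|v_j|}\le K/t$.

Integrating gives $\|v\|_\infty\le C'\sqrt{\log t}$, with $C'$ independent of $t_0$. For large $t_0$, this is strictly less than $\kappa\log t$ for all $t\ge t_0$. By continuity, the condition $\|v\|_\infty\le\kappa\log t$ never fails. Hence $e^{u_i}\le t^{\kappa-1}\le t_0^{-1/2}$, which is at most $\zeta$ for large $t_0$. ∎

**Lemma C.4** (Rejection Gives a Trap). *If $G\succ0$ is not peelable, then it is trapping at some index.*

*Proof.* We use induction on the size of $G$.

Suppose first that $G^{-1}\mathbf 1$ has a negative entry. Let $\alpha$ minimize $\frac12\alpha^\top G\alpha-\mathbf 1^\top\alpha$ over $\alpha\ge0$. It satisfies $G\alpha\ge\mathbf 1$ and complementary slackness. It cannot satisfy $G\alpha=\mathbf 1$, so Lemma C.3 applies.

Otherwise, $\alpha:=G^{-1}\mathbf 1\ge0$, the set $Z$ is nonempty, and $\widetilde G$ is not peelable. By induction, $\widetilde G$ is trapping at some $j\in Z$.

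Fix $K$ and $\zeta$, and shift time so that it starts at $t_0$. Use Lemma C.1 with $\varepsilon=1/t$, so that $\tau=\log(t/t_0)$ and $v=u+(\log t)\mathbf 1$. Then $dv/d\tau=G(\alpha+\delta\odot e^v)$, and in particular

$$\frac{dv_I}{d\tau}=G_{II}\big(\alpha_I+f+\delta_I\odot e^{v_I}\big),\qquad f:=G_{II}^{-1}G_{IZ}\big(\delta_Z\odot e^{v_Z}\big).$$

Choose $\zeta_1\in(0,1]$ so that $\|e^{v_Z}\|_\infty\le\zeta_1$ implies $|f_i|\le\alpha_i/2$ for all $i\in I$. While this bound holds, $V:=\frac12v_I^\top G_{II}^{-1}v_I$ satisfies

$$\frac{dV}{d\tau}=\sum_{i\in I}v_i\big(\alpha_i+f_i-|\delta_i|e^{v_i}\big)\le C-\frac12\sum_{i\in I}\alpha_i|v_i|,$$

where $C$ depends only on $G$ and $K$.

Start from $v_I=0$. Then $\|v_I\|_\infty$ and $\|Bv_I\|_\infty$ stay below a constant $R$ that depends only on $G$ and $K$. The coefficients $\tilde\delta$ are therefore $(Ke^R,j)$-admissible.

Start $v_Z$, which initially equals $\tilde u$, at the point that the trapping property of $\widetilde G$ provides for $(Ke^R,\zeta_1e^{-R}/2)$. As long as $\|e^{v_Z}\|_\infty\le\zeta_1$, we obtain

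$$\|e^{v_Z}\|_\infty\le e^R\|e^{\tilde u}\|_\infty\le\zeta_1/2.$$

By continuity, the bound $\zeta_1$ is never reached. Finally, $\|e^u\|_\infty=\|e^v\|_\infty/t\le e^R/t_0$, which is at most $\zeta$ for large $t_0$. The starting point lies in the range of $G$ because $G$ is nonsingular. ∎
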